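# THE EXPONENTS OF THE Δ-MESH ERROR IN COMPACT COMPLEMENTARY CONVEX PROGRAMS WITH ALGEBRAIC DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the complementary convex programming problem

$$P:\quad \text{maximize } z(x)\quad\text{subject to}\quad x\in K,\qquad x_px_q=0\ \text{ for }(x_p,x_q)\in C.$$

The set $K$ is closed and convex, the constraints are semialgebraic with algebraic coefficients, and the feasible region is compact. The objective is either continuous, concave and semialgebraic with algebraic coefficients, or linear with coefficients outside a set of measure zero. Let $E(j)$ be the loss in objective value when $x$ is restricted to the mesh of size $\Delta=1/j$.

We prove that, unless $E(j)$ is bounded away from zero, it is governed by two rational exponents $\sigma\le\rho$. The coarsest such mesh with loss at most $\varepsilon$ has size $\varepsilon^{\sigma+o(1)}$. If no optimal solution is rational, then $E(j)=j^{-1/\rho+o(1)}$ for almost all multiples $j$ of a fixed integer. The exponents are given by min-max formulas, and they are computable for objectives of the first kind.

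No smoothness, constraint qualification or uniqueness of the optimum is assumed. The proof uses the subspace theorem, and the error terms are ineffective.

## 1. Introduction

Ibaraki [9] treats a complementary convex programming (CCP) problem by restricting its variables to multiples of a number $\Delta$. His cutting plane method finds the best point of this mesh in finitely many steps. Under an interior condition, he shows that these points approach a true optimum along some subsequence of $\Delta=1,\frac12,\frac13,\dots$. This leaves open which $\Delta$ is needed for a prescribed accuracy. The same question arises whenever an exactly feasible rational solution of a convex program is wanted, as for semidefinite certificates [13].

This paper determines the exponents in that question for problems with algebraic data. Let $\mathbb A$ be the field of real algebraic numbers. A set is *$\mathbb A$-semialgebraic* if it is a finite Boolean combination of polynomial inequalities with coefficients in $\mathbb A$, and a function is so if its graph is. The problem is

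$$(1)\qquad P:\quad \text{maximize } z(x)\quad\text{subject to}\quad x\in K,\qquad x_px_q=0\ \text{ for }(x_p,x_q)\in C.$$

Here $K\subset\mathbb R^n$ is closed, convex and $\mathbb A$-semialgebraic. The set $C$ consists of finitely many pairs of original or slack variables, that is, of affine functions over $\mathbb A$. It may be empty, so ordinary convex programs, including semidefinite programs, are covered. We assume throughout that the feasible region $F(P)$ is nonempty and compact, and that one of the following holds.

**(I)** $z$ is continuous, concave and $\mathbb A$-semialgebraic on $K$.

**(II)** $z(x)=c\cdot x$, where $c$ lies outside a certain set of measure zero determined by the constraints.

Let $z^*$ be the optimal value, and define

$$(2)\qquad \begin{aligned} E(j)&=z^*-\max\{z(x)\mid x\in F(P)\cap j^{-1}\mathbb Z^n\},\\ j^*(\varepsilon)&=\min\{j\ge1\mid E(j)\le\varepsilon\},\\ N(\varepsilon,\theta)&=\#\{1\le j\le\varepsilon^{-\theta}\mid E(j)\le\varepsilon\}.\end{aligned}$$

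We put $E(j)=\infty$ if the mesh has no feasible point. Thus $j^*(\varepsilon)$ is the least denominator of an $\varepsilon$-optimal feasible solution.

Suppose that $\inf E(j)=0$. The main result, Theorem 5, gives the exact exponent of $j^*(\varepsilon)$ and that of $E(j)$ for typical multiples $j$ of a fixed integer. It also gives $N(\varepsilon,\theta)$ up to a constant factor for all but finitely many $\theta$.

For instance, let the active constraints be $m$ nonlinear polynomial constraints, $1\le m<n$, which form a smooth complete intersection. Then, for almost every linear objective with this active set,

$$j^*(\varepsilon)=\varepsilon^{-\frac{n+m}{2n+2}+o(1)},\qquad E(j)=j^{-\frac{2n}{n+m}+o(1)}\quad\text{for almost all } j$$

(Theorem 8). "Almost all" integers always means a subset of density one.

Earlier results are of two kinds. Khachiyan and Porkolab [10] and Safey El Din and Zhi [15] give algorithms and upper bounds for integer or rational points of convex semialgebraic sets. These bounds do not identify the exponent of a given problem. Sharp orders are known after averaging. For a smooth body and a randomly placed lattice, the mean loss has order $\Delta^{2n/(n+1)}$ by Ngoc and Reitzner [12]; see also Bárány and Larman [1] for the ball. Marklof [11] finds the distribution of the least denominator in a small, randomly placed set of fixed shape. We know of no earlier result that gives the exponents, or their existence, for an arbitrary individual problem of type (I).

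The proof has three parts. Section 3 shows that each convex piece of the set of $\varepsilon$-optimal solutions is comparable to a box whose axes do not move with $\varepsilon$. Section 4 counts lattice points in such boxes. Its essential input is the parametric subspace theorem, due to Schmidt [16], Faltings and Wüstholz [6], and Breuillard and de Saxcé [5]. Section 5 uses a descent to deal with good solutions that lie in lower-dimensional rational subspaces.

The symbols $\ll$, $\gg$ and $\asymp$ denote inequalities up to positive constants independent of $\varepsilon$, as $\varepsilon\downarrow0$.

## 2. Admissible Subspaces and Their Exponents

An affine subspace $A\subset\mathbb R^n$ is *rational* if it is the affine hull of rational points. It is *complementary* if one member of each pair in $C$ vanishes identically on it. The region $F(P)$ is the union of the sets $K\cap B$ over finitely many complementary subspaces $B$.

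We call $A$ *admissible* if

- $A$ is rational and complementary,
- $K_A=K\cap A$ has interior points relative to $A$, and
- $K_A$ contains an optimal solution of $P$.

In particular, a rational optimal solution is an admissible subspace of dimension $0$.

Let $A$ be admissible and of dimension $k$. Put

$$K_A(\varepsilon)=\{x\in K_A\mid z(x)\ge z^*-\varepsilon\}.$$

Let $L$ be the $(k+1)$-dimensional space of affine functions on $A$. A subspace $U\subset L$ is *rational* if it is spanned by functions with rational coefficients. For $0<a\le1$ define

$$(3)\qquad \|f\|_\varepsilon=\max_{x\in K_A(\varepsilon)}|f(x)|,\qquad L^a=\{f\in L\mid \|f\|_\varepsilon\ll\varepsilon^a\},\qquad W(U)=\int_0^1\dim(U\cap L^a)\,da.$$

With $U$ ranging over rational subspaces, set

$$(4)\qquad \sigma_A=\max_{U\ne0}\frac{W(U)}{\dim U},\qquad \rho_A=\max_{1\in U,\ \dim U\ge2}\frac{W(U)}{\dim U-1},\qquad \alpha_A(\theta)=\min_{1\in U}\bigl(\theta\dim U-W(U)\bigr).$$

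For $k=0$ we put $\rho_A=0$. These ratios are slopes in the sense of [6]. Comparing $U$ with $U+\mathbb R1$ gives $0\le\sigma_A\le\rho_A\le1$. Moreover, $\alpha_A(\theta)<\theta$ when $0<\theta<\rho_A$.

A *frame* of $A$ is a basis $f_0=1,f_1,\dots,f_k$ of $L$, together with rational weights $w_0=0$ and $w_1,\dots,w_k\in[0,1]$, having the following property. There is $\kappa\ge1$ such that, for every small $\varepsilon$ and a suitable point $x_\varepsilon\in A$,

$$(5)\qquad \{x\in A\mid |f_i(x)-f_i(x_\varepsilon)|\le\kappa^{-1}\varepsilon^{w_i}\ \forall i\}\ \subset\ K_A(\varepsilon)\ \subset\ \{x\in A\mid |f_i(x)|\le\kappa\varepsilon^{w_i}\ \forall i\}.$$

Given a frame, $L^a$ is spanned by the $f_i$ with $w_i\ge a$. These functions lie in $L^a$ by the right inclusion. Conversely, if $\sum a_if_i\in L^a$, the left inclusion forces $a_i=0$ for $i\ge1$ with $w_i<a$, and then $a_0=0$.

Hence $W(U)$ is always a sum of some of the weights. Once a frame is known to exist, the extrema in (4) are therefore attained, and $\sigma_A$ and $\rho_A$ are rational.

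## 3. The Shape of the Set of ε-Optimal Solutions

We use standard facts on semialgebraic sets [2], [3]: quantifier elimination, semialgebraic selection, Puiseux expansion, and analyticity outside a set of lower dimension.

**Theorem 1:** In case (I), every admissible subspace has a frame with coefficients in $\mathbb A$.

**Proof:** Identify $L$ with $\mathbb R^{k+1}$ by a rational basis. By John's theorem there is, for each $\varepsilon$, a matrix $G$ such that

$$|Gf|\le\|f\|_\varepsilon\le(k+1)|Gf|\qquad\text{for all } f\in L.$$

This condition on $(\varepsilon,G)$ is $\mathbb A$-semialgebraic, so $G$ can be chosen as an $\mathbb A$-semialgebraic function of $\varepsilon$. For a suitable positive integer $b$, its entries are convergent Laurent series in $t=\varepsilon^{1/b}$ with coefficients in $\mathbb A$.

Let $\mathcal O$ be the ring of convergent power series in $t$ with coefficients in $\mathbb A$. Consider the $\mathcal O$-module

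$$\mathcal H=\{f(t)\in\mathcal O[t^{-1}]^{k+1}\mid \|f(t)\|_{t^b}\text{ is bounded as }t\downarrow0\}=G^{-1}\mathcal O^{k+1}.$$

It lies between $t^e\mathcal O^{k+1}$ and $t^{-e}\mathcal O^{k+1}$ for some $e$. The sets $K_A(\varepsilon)$ increase with $\varepsilon$, so

$$\|f(2t)\|_{t^b}\le\|f(2t)\|_{(2t)^b}.$$

Thus the substitution $t\mapsto2t$ maps $\mathcal H$ into itself.

On the finite-dimensional space $t^{-e}\mathcal O^{k+1}/t^e\mathcal O^{k+1}$, this substitution has the eigenspaces $t^i\mathbb A^{k+1}$, with distinct eigenvalues $2^i$. An invariant subspace is the sum of its intersections with the eigenspaces. Consequently, if $\sum t^iv_i\in\mathcal H$, then every term $t^iv_i$ lies in $\mathcal H$.

Put $H_i=\{v\in\mathbb A^{k+1}\mid t^{-i}v\in\mathcal H\}$. These subspaces decrease with $i$. The space $H_0$ is all of $\mathbb A^{k+1}$, and the constant function $1$ is not in $H_1$. By concavity,

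$$K_A(\varepsilon)\supset\bar x+\gamma\varepsilon(K_A-\bar x)$$

for an optimal $\bar x\in K_A$ and some $\gamma>0$. Hence $\|f\|_\varepsilon\gg\varepsilon$ for each fixed $f\ne0$, and $H_i=0$ for $i>b$.

Choose a basis $f_0=1,f_1,\dots,f_k$ containing a basis of every $H_i$. Let $b_l$ be the largest $i$ with $f_l\in H_i$. Since membership in $\mathcal H$ is decided term by term, the vectors $t^{-b_l}f_l$ form an $\mathcal O$-basis of $\mathcal H$. The matrix with columns $t^{-b_l}Gf_l$ is therefore invertible over $\mathcal O$, so it and its inverse are bounded near $t=0$. With $w_l=b_l/b$ we obtain

$$(6)\qquad \Bigl\|\sum_l a_lf_l\Bigr\|_\varepsilon\asymp\sum_l|a_l|\varepsilon^{w_l},\qquad\text{uniformly in }(a_l)\in\mathbb R^{k+1}.$$

This gives the right inclusion in (5).

For the left inclusion, note that the width of $K_A(\varepsilon)$ with respect to $f=\sum_{l\ge1}a_lf_l$ is $2\min_{a_0}\|a_0+f\|_\varepsilon$. By (6) this is $\gg\sum_{l\ge1}|a_l|\varepsilon^{w_l}$. Comparing support functions, we see that $K_A(\varepsilon)-K_A(\varepsilon)$ contains a constant multiple of the box with sides $\varepsilon^{w_l}$ in the coordinates $f_l$. Finally, a $k$-dimensional convex body $S$ contains a translate of $(S-S)/(k+1)$, because $-S\subset kS$ when its centroid is $0$. QED.

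For smooth convex hypersurfaces of finite type, linear coordinates of this kind were found by Schulz [17]. The passage from an invariant module to a filtration is the familiar Rees correspondence.

For almost every linear objective, the weights $w_1,\dots,w_k$ can only be $\frac12$ or $1$. This is closely related to the generic partial smoothness proved by Bolte, Daniilidis and Lewis [4]. We give a direct proof.

Let $A$ be rational and complementary, of dimension $k\ge1$, and let $K_A$ have interior points in $A$. Identify $A$ with $\mathbb R^k$ by a rational affine map, and write $c\in\mathbb R^k$ for the restricted objective.

**Theorem 2:** Up to a null set, $\mathbb R^k$ is a union of finitely many connected open $\mathbb A$-semialgebraic sets $\Omega$, on each of which the following hold.

(a) The maximizer $x(c)$ of $c\cdot x$ over $K_A$ is unique. The map $c\mapsto x(c)$ is analytic and has constant rank $r$. It maps a small neighborhood of $c$ onto an $r$-dimensional manifold $M$, whose tangent space at $x(c)$ we denote by $T$. The normal cone of $K_A$ at $x(c)$ has dimension $k-r$.

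(b) The sets $\{x\in K_A\mid c\cdot x\ge c\cdot x(c)-\varepsilon\}$ satisfy (5) with $r$ weights $\frac12$ and $k-r$ weights $1$. The $f_i$ are analytic and $\mathbb A$-semialgebraic in $c$. The space $L^{1/2}$ consists of the functions vanishing at $x(c)$, and $L^1$ of those vanishing on $x(c)+T$.

**Proof:** Let $\varphi$ be the support function of $K_A$. Choose the sets $\Omega$ so that $\varphi$ is analytic, its Hessian has constant rank $r$, and a fixed $r\times r$ minor of the Hessian does not vanish. Then $x(c)=\nabla\varphi(c)$, and the Hessian has image $T$ and kernel $T^\perp$.

Columns of the Hessian give a basis $e_1,\dots,e_r$ of $T$, and Cramer's rule gives a basis $e_{r+1},\dots,e_k$ of $T^\perp$. Write $\bar x=x(c)$ and put $f_i(x)=e_i\cdot(x-\bar x)$.

Near $c$, the set $\{c'\mid x(c')=\bar x\}$ is a manifold with tangent space $T^\perp$. It also coincides there with the normal cone at $\bar x$, which is convex. It is therefore an open piece of $c+T^\perp$. This proves (a).

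Let $x\in K_A$ have loss at most $\varepsilon$. For all sufficiently short $v\in T^\perp$ we have $(c\pm v)\cdot(x-\bar x)\le0$, so $|v\cdot(x-\bar x)|\le\varepsilon$. For an arbitrary unit vector $v$, Taylor's formula gives

$$(c+\sqrt\varepsilon v)\cdot(x-\bar x)\le\varphi(c+\sqrt\varepsilon v)-(c+\sqrt\varepsilon v)\cdot\bar x\ll\varepsilon,$$

so $|x-\bar x|\ll\sqrt\varepsilon$. These bounds give the right inclusion in (5).

For the left inclusion, let $K_A$ contain a ball with center $x^0$ and radius $2\gamma$. For small $v\in T$, the point $\bar x+v$ is within $O(|v|^2)$ of $M\subset K_A$. Hence there is $\gamma'>0$ such that, for small $t>0$,

$$(1-t)(\bar x+v)+t(x^0+u)\in K_A\qquad\text{whenever } v\in T,\ |v|^2\le\gamma't,\ |u|\le\gamma.$$

Homogeneity of $\varphi$ gives $c\perp T$, so these points have loss $O(t)$. Take $t$ to be a small multiple of $\varepsilon$. QED.

## 4. Lattice Points in Boxes

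In this section $\Gamma=\mathbb Z^d$, the functions $f_1,\dots,f_d$ are independent linear forms on $\mathbb R^d$, and $w_i\in[0,1]$. Put $L^a=\operatorname{span}\{f_i\mid w_i\ge a\}$ and define $W$ as in (3). Let

$$|y|_\varepsilon=\max_i|f_i(y)|\varepsilon^{-w_i},\qquad D(J)=\{y\mid |y|_\varepsilon\le J\}.$$

Let $\lambda_1\le\dots\le\lambda_d$ be the successive minima of $\Gamma$ for this norm. We call the system *regular* if

- there are numbers $\theta_1\le\dots\le\theta_d$ with $\lambda_i=\varepsilon^{-\theta_i+o(1)}$, and
- for each $\theta\notin\{\theta_1,\dots,\theta_d\}$, the span of $\Gamma\cap D(\varepsilon^{-\theta})$ is the same for all small $\varepsilon$.

The following is the parametric subspace theorem for manifolds.

**Theorem 3** [5]**:** Let $(f_1,\dots,f_d)$ be given by an analytic map from a connected open subset of a Euclidean space to $GL_d(\mathbb R)$. Suppose that the Zariski closure of its image is defined over the algebraic numbers. Then, for fixed weights, the system is regular for almost every parameter. In particular, every system with coefficients in $\mathbb A$ is regular.

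The last assertion goes back to [16] and [6]. The hypothesis on the closure holds for every $\mathbb A$-semialgebraic map, since points with algebraic coordinates are dense in its image.

We also need some volume estimates. Let $U$ be a rational space of forms, of dimension $u$. Let $V$ be its common kernel, and let $\pi_U$ be the projection onto $\mathbb R^d/V$. There is a basis of the forms that contains a basis of $U$ and a basis of every $L^a$. Give each of its members the largest weight $a$ for which it lies in $L^a$. The new basis defines a norm equivalent to $|\cdot|_\varepsilon$, uniformly for $\varepsilon\le1$, and the weights of its members in $U$ sum to $W(U)$. Hence

$$(7)\qquad \operatorname{vol}\pi_U(D(J))\asymp\frac{\operatorname{vol}D(J)}{\operatorname{vol}(D(J)\cap V)}\asymp J^u\varepsilon^{W(U)}.$$

If $y_1,\dots,y_u\in\Gamma$ have independent images in the fixed lattice $\pi_U(\Gamma)$, the determinant of the images is bounded away from zero. In the same basis this gives

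$$(8)\qquad 1\ll\varepsilon^{W(U)}|y_1|_\varepsilon\cdots|y_u|_\varepsilon.$$

**Theorem 4:** Let the system be regular, and let $s$ be the maximum of $W(U)/\dim U$ over rational $U\ne0$. For small $\varepsilon$ the following hold.

(a) $\lambda_d=\varepsilon^{-s+o(1)}$.

(b) If $\theta>s$ and $\delta>0$, every translate of $D(\delta\varepsilon^{-\theta})$ contains $\gg\operatorname{vol}D(\varepsilon^{-\theta})$ points of $\Gamma$, and in particular at least one.

(c) If $\theta<s$ and $U$ attains $s$, every form in $U$ vanishes on $\Gamma\cap D(\varepsilon^{-\theta})$.

**Proof:** Applying (8) to vectors of norm at most $\lambda_d$ gives $\theta_d\ge s$.

For the reverse inequality, choose $\theta<\theta_d$ larger than all $\theta_i<\theta_d$. Let $V$ be the span of $\Gamma\cap D(\varepsilon^{-\theta})$, let $v=\dim V$, and let $U$ be the annihilator of $V$. The successive minima of $\Gamma\cap V$ are $\lambda_1,\dots,\lambda_v$. Minkowski's second theorem [8] for $\Gamma$ and for $\Gamma\cap V$, together with (7), gives

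$$\lambda_{v+1}\cdots\lambda_d\asymp\varepsilon^{-W(U)}.$$

Thus $\theta_d=W(U)/\dim U\le s$, which proves (a).

The set $D(d\lambda_d)$ contains a fundamental domain of $\Gamma$. For $J>d\lambda_d$, a translate of $D(J)$ therefore contains at least $\operatorname{vol}D(J-d\lambda_d)$ lattice points. Now (b) follows from (a).

Suppose that $y\in\Gamma\cap D(\varepsilon^{-\theta})$ violates (c). Complete $\pi_U(y)$ to $u$ independent vectors, using images of lattice vectors of norm at most $\lambda_d$. Then (8) gives $1\ll\varepsilon^{s-\theta+o(1)}$, which is impossible for small $\varepsilon$. QED.

## 5. Statement of the Main Theorem and Its Proof

**Theorem 5:** Let $P$ be as in Section 1, with $F(P)$ nonempty and compact, and assume (I) or (II). If there is no admissible subspace, then $\inf_jE(j)>0$. Otherwise the extrema

$$(9)\qquad \sigma=\min_A\sigma_A,\qquad \rho=\min_A\rho_A,\qquad \alpha(\theta)=\max_{A:\ \sigma_A<\theta}\alpha_A(\theta)\quad(\theta>\sigma),$$

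taken over all admissible $A$, are attained within one finite family. The numbers $\sigma$ and $\rho$ are rational, $0\le\sigma\le\rho\le1$, and the following hold.

(a) $j^*(\varepsilon)=\varepsilon^{-\sigma+o(1)}$.

(b) $N(\varepsilon,\theta)\asymp\varepsilon^{-\alpha(\theta)}$ for all but finitely many $\theta>\sigma$.

(c) If $P$ has a rational optimal solution, then $\sigma=\rho=0$. Otherwise $\sigma>0$.

(d) Suppose that $\rho>0$. There is an integer $j_0\ge1$ such that, for every $\eta>0$,

$$E(j)\le j^{-1/\rho+\eta}\qquad\text{for all large multiples } j\text{ of } j_0,$$

whereas $E(j)\le j^{-1/\rho-\eta}$ holds for only $O(J^{1-\beta})$ integers $j\le J$, with some $\beta>0$ depending on $P$ and $\eta$. In particular, $E(j)=j^{-1/\rho+o(1)}$ for almost all multiples of $j_0$.

**Proof:**

*Step 1: One admissible subspace.* Fix an admissible $A$ and a frame given by Theorem 1 or 2. If $A$ is a point, the frame is just $f_0=1$. Let $\hat A\subset\mathbb R^{n+1}$ be the linear span of $\{1\}\times A$, and put

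$$\Gamma=\hat A\cap\mathbb Z^{n+1},\qquad \Gamma_0=\{(j,p)\in\Gamma\mid j=0\}.$$

The first coordinate maps $\Gamma$ onto $j_A\mathbb Z$ for some $j_A\ge1$. Each $f\in L$ extends to a linear form on $\hat A$, with $f(j,p)=jf(p/j)$ for $j\ne0$. After choosing lattice bases, we have a system $f_0,\dots,f_k$ on $\Gamma$ and a system $f_1,\dots,f_k$ on $\Gamma_0$.

Both are regular by Theorem 3. In case (II) this requires discarding a null set of objectives for each of the countably many subspaces covered by Theorem 2.

The number $s$ of Theorem 4 equals $\sigma_A$ for $\Gamma$. For $\Gamma_0$ it equals $\rho_A$, because the rational spaces of forms on $\Gamma_0$ are the quotients $U/\mathbb R1$ with $1\in U$, and such a quotient has weight $W(U)$. If $k=0$, then $\Gamma_0=0$ and the assertions below that involve it are trivial.

Call $j$ *$A$-good* if $K_A(\varepsilon)$ contains a point $p/j$ with $p\in\mathbb Z^n$. Let $N_A(\varepsilon,\theta)$ be the number of $A$-good $j\le J$, where $J=\varepsilon^{-\theta}$. By (5), the corresponding vectors $(j,p)$ lie in $D(\kappa J)$.

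Conversely, put $\delta=1/(4\kappa(1+\kappa))$ and suppose that

$$(10)\qquad (j,p)=\tfrac J2(1,x_\varepsilon)+v,\qquad v\in D(\delta J).$$

Then $J/4\le j\le J$, and

$$|f_i(p/j)-f_i(x_\varepsilon)|=\frac{|f_i(v)-f_0(v)f_i(x_\varepsilon)|}{j}\le\kappa^{-1}\varepsilon^{w_i}.$$

So every point of $\Gamma$ of the form (10) yields an $A$-good $j\le J$.

We claim the following for small $\varepsilon$.

(i) If $\theta>\sigma_A$, then $1\le N_A(\varepsilon,\theta)\ll\varepsilon^{-\alpha_A(\theta)}$. For all but finitely many such $\theta$, also $N_A(\varepsilon,\theta)\gg\varepsilon^{-\alpha_A(\theta)}$.

(ii) If $\theta>\rho_A$, every multiple $j\ge\varepsilon^{-\theta}$ of $j_A$ is $A$-good.

(iii) Let $A'\subsetneq A$ be the common zero set, possibly empty, of a space $U$ attaining $\sigma_A$. If $\theta<\sigma_A$, every point $p/j\in K_A(\varepsilon)$ with $j\le\varepsilon^{-\theta}$ lies in $A'$.

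To prove (i), apply Theorem 4(b). The set (10) contains $\gg\operatorname{vol}D(J)$ points of $\Gamma$, so $N_A\ge1$.

We use the standard bound that a symmetric convex body whose lattice points span the space contains $O(\text{volume}/\text{determinant})$ lattice points [8]. Since $\lambda_d\le J$, it applies to $\pi_U(D(\kappa J))$ and $\pi_U(\Gamma)$ for every rational $U$. If $1\in U$, then $\pi_U(j,p)$ determines $j$. Hence (7) gives

$$N_A\ll J^{\dim U}\varepsilon^{W(U)},$$

and the best choice of $U$ gives the upper bound.

For the lower bound, note that two lattice points (10) with the same $j$ differ by a vector of $\Gamma_0\cap D(J)$. Apart from finitely many $\theta$, regularity shows that $\Gamma_0\cap D(J)$ spans a fixed rational space $V$. It therefore has $\ll\operatorname{vol}(D(J)\cap V)$ elements. The annihilator $U$ of $V$ contains $1$, so by (7)

$$N_A\gg\frac{\operatorname{vol}D(J)}{\operatorname{vol}(D(J)\cap V)}\asymp J^{\dim U}\varepsilon^{W(U)}\ge\varepsilon^{-\alpha_A(\theta)}.$$

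To prove (ii), observe that the points of $\Gamma$ with first coordinate $j$ form a coset of $\Gamma_0$. By (5), the set $\{j\}\times jK_A(\varepsilon)$ contains a translate of the box $D(j/\kappa)$ of the system on $\Gamma_0$. Theorem 4(b) for $\Gamma_0$ shows that this translate meets the coset.

Claim (iii) is Theorem 4(c) for $\Gamma$, with $\theta$ increased slightly to absorb $\kappa$.

*Step 2: Descent.* We construct a finite family $\mathcal A$ of admissible subspaces. Start with each of the finitely many complementary subspaces $B$ whose intersections with $K$ cover $F(P)$.

Let $A$ be the affine hull of the rational points of $K\cap B$. If $A$ is nonempty, it is rational and complementary, and by convexity $K_A$ has interior points in $A$. There are two cases.

- If $A$ is empty or is not admissible, stop. By compactness, no rational point of $K\cap B$ is $\varepsilon$-optimal when $\varepsilon$ is small.
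- If $A$ is admissible, put it into $\mathcal A$ and repeat with $B=A'$ from (iii).

The dimension falls at each repetition, so $\mathcal A$ is finite. If no admissible subspace exists, the first case occurs at once for every $B$, and $\inf E(j)>0$.

Now suppose that $\theta\ne\sigma_A$ for all $A\in\mathcal A$. Let $p/j$ be feasible and $\varepsilon$-optimal, with $j\le\varepsilon^{-\theta}$ and $\varepsilon$ small. This point lies in the first member of one of the chains just constructed. Whenever it lies in a member with $\sigma_A>\theta$, it lies in $A'$ by (iii), so the chain has a next member containing it. It must therefore reach a member with $\sigma_A<\theta$. Thus

$$(11)\qquad N(\varepsilon,\theta)\le\sum_{A\in\mathcal A,\ \sigma_A<\theta}N_A(\varepsilon,\theta).$$

On the other hand, $N\ge N_A$ for every admissible $A$.

*Step 3: Conclusions.* Assume that an admissible subspace exists. By (i) and (11), $\mathcal A$ is nonempty and the minimum $\sigma$ is attained in $\mathcal A$. Moreover, for small $\varepsilon$ we have $N=0$ when $\theta<\sigma$, and $N\ge1$ when $\theta>\sigma$. This is (a).

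The same inequalities give (b), with the maximum in (9) taken over $\mathcal A$. For any other admissible $A$, they show that $\alpha_A(\theta)$ does not exceed this maximum for all but finitely many $\theta>\sigma_A$. Both functions are continuous from the left, so the comparison holds for all $\theta>\sigma_A$.

A rational optimal solution is an admissible subspace with $\sigma_A=\rho_A=0$. Conversely, if $\sigma_A=0$, all weights of $A$ vanish. By (5) and compactness, the optimal solutions then contain an open subset of $A$, and hence a rational point. This proves (c).

Let $\rho_0=\min_{A\in\mathcal A}\rho_A$. For all but finitely many $\theta\in(0,\rho_0)$, (i) and (11) give

$$(12)\qquad N(\varepsilon,\theta)\ll J^{1-\beta}\qquad\text{for some }0<\beta<1.$$

By (ii), no admissible $A$ can have $\rho_A<\theta$. Hence $\rho=\rho_0$.

Take $j_0=j_A$ for an $A$ attaining $\rho$. Claim (ii) with $\varepsilon=j^{-1/\theta}$ gives the upper bound in (d). For the exceptional set, choose $\theta<\rho$ satisfying (12) and $1/\theta<1/\rho+\eta$. If $J/2<j\le J$ and $E(j)\le j^{-1/\rho-\eta}$, then $E(j)\le J^{-1/\theta}$ for large $J$. Sum (12) over dyadic ranges. The last assertion follows by letting $\eta$ tend to zero sufficiently slowly. QED.

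## 6. Calculation of the Exponents

Although (4) and (9) range over infinitely many rational subspaces, they can be evaluated in finitely many steps.

**Theorem 6:** In case (I), there is an algorithm that decides whether an admissible subspace exists. If one does, it computes $\sigma$, $\rho$, and $\alpha(\theta)$ for any given rational $\theta>\sigma$.

**Proof:** It suffices to carry out Step 2 effectively and to evaluate (4).

To find the affine hull of the rational points of $K\cap B$, compute $\operatorname{aff}(K\cap B)$ by quantifier elimination. Replace $B$ by the affine hull of the rational points of that subspace, which requires only linear algebra over $\mathbb Q$. Repeat until $K\cap B$ is empty or has interior points in the rational subspace $B$. Admissibility is then decided by quantifier elimination.

To find a frame, enumerate bases over $\mathbb A$ and rational weights, and test (5) by quantifier elimination. The search ends by Theorem 1.

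It remains to minimize $\theta\dim U-W(U)$ over rational $U$, with or without the condition $1\in U$. We use the usual Galois argument for slopes. Extend scalars to $\overline{\mathbb Q}$. Let $\overline W$ be the average of the functions $W$ defined by the finitely many conjugates of the filtration $(L^a)$. Then $\overline W=W$ on rational subspaces, and

$$\overline W(U+U')+\overline W(U\cap U')\ge\overline W(U)+\overline W(U').$$

Hence the minimizers of $\theta\dim U-\overline W(U)$ among subspaces over $\overline{\mathbb Q}$ are closed under sums. The largest minimizer is Galois invariant, and is therefore rational. The minimum over $\mathbb Q$ thus equals the minimum over $\overline{\mathbb Q}$. The latter is found by testing, by elimination, which of the finitely many patterns of intersection dimensions occur.

This computes $\alpha_A(\theta)$ and decides the inequalities $\theta\ge\sigma_A$ and $\theta\ge\rho_A$. Both exponents belong to a finite list determined by the weights, so they can be found. A rational $U$ attaining $\sigma_A$ is then found by enumeration. QED.

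The method of [9] uses a linear objective with integer coefficients. In that case a typical mesh has loss $\Delta^{1+o(1)}$, and only a special choice of $\Delta$ can improve the exponent.

**Theorem 7:** Let $z$ be linear with integer coefficients. Suppose that an admissible subspace exists and that no optimal solution is rational. Then $\rho=1$ and $\frac12\le\sigma\le1$. If $z^*$ is rational, then $\sigma=1$.

**Proof:** The function $z$ is not constant on any admissible $A$, since otherwise $K_A$ would contain a rational optimal solution. The function $z^*-z$ lies in $L^1$. Taking $U=\operatorname{span}(1,z)$ gives $\rho_A\ge1$ and $\sigma_A\ge\frac12$. If $z^*$ is rational, take $U=\operatorname{span}(z^*-z)$. QED.

For the next theorem, let $K$ be given by linear inequalities with rational coefficients and by convex polynomial inequalities over $\mathbb A$. The linear inequalities include $x_p\ge0$ for every variable occurring in $C$.

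We say that polynomials on $\mathbb R^k$ form a *smooth complete intersection* if their homogenizations have independent gradients at every common zero in $\mathbb C^{k+1}\setminus\{0\}$.

**Theorem 8:** Fix a set of linear constraints, which hold with equality on a subspace $A$ of dimension $k$. Fix also $m$ polynomial constraints, $1\le m<k$, whose restrictions to $A$ have degree at least $2$ and form a smooth complete intersection. Then, for almost every linear objective whose optimal solution makes exactly these constraints active,

$$\sigma=\frac{k+m}{2k+2},\qquad \rho=\frac{k+m}{2k},\qquad \alpha(\theta)=\min\Bigl\{\theta,\ (k+1)\theta-\frac{k+m}2\Bigr\}.$$

If $A=\mathbb R^n$, one may take $j_0=1$.

**Proof:** For almost every $c$ the optimal solution $\bar x$ is unique. By analyticity, we may discard countably many further null sets and assume two properties on every subspace covered by Theorem 2. First, a rational affine function vanishing at $x(c)$ vanishes on $M$. Second, $\dim(U\cap L^1)$ is locally constant in $c$ for every rational $U$.

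The subspace $A$ is complementary, because one sign constraint of each pair is active at $\bar x$. The $m$ polynomial constraints have independent gradients on $A$ at $\bar x$. Hence $A$ is admissible and the normal cone of $K_A$ at $\bar x$ has dimension $m$. By Theorem 2, $r=k-m\ge1$. The normal cone has the same dimension at nearby points of $M$, so all $m$ constraints remain active there. Thus $M$ is an open piece of the real locus of the complex projective complete intersection $X$.

A hyperplane is tangent to $X$ at only finitely many points. This is classical (see [7]), and we recall the reason. Let $G_1,\dots,G_m$ be the homogenized constraints, and suppose that $f=0$ is tangent along an irreducible projective curve. On this curve $df=\sum\mu_i\,dG_i$, where the $\mu_i$ are regular and homogeneous of the negative degrees $1-\deg G_i$. They must all vanish, which is impossible for $f\ne0$.

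In particular, $M$ lies in no hyperplane of $A$. So no nonzero rational affine function on $A$ vanishes at $\bar x$.

Let $U$ be rational and of dimension $l+1$. It defines a map from $M$, near $\bar x$, to projective $l$-space, of constant rank

$$r_U=l-\dim(U\cap L^1).$$

Suppose that $r_U<\min(l,r)$. Then the image has a tangent hyperplane, and the corresponding member of $U$ is tangent to $M$ along a fiber of positive dimension. This has been excluded. Hence $r_U=\min(l,r)$. Since $\dim(U\cap L^{1/2})=l$, we obtain

$$W(U)=l-\tfrac12\min(l,r).$$

Both ratios in (4) are largest at $l=k$. The expression defining $\alpha_A$ is concave in $l$, so it is smallest at $l=0$ or $l=k$. This gives the stated values for $A$.

Any other admissible subspace $A_1$ contains $\bar x$. It contains $A$, because $\bar x$ lies in no proper rational subspace of $A$. Some nonzero rational affine function on $A_1$ therefore vanishes at $\bar x$. By the first assumed property, it belongs to the space $L^1$ of $A_1$. Thus $\sigma_{A_1}=\rho_{A_1}=1$, and $A_1$ does not change the values in (9). QED.

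## 7. Example

Let $w$ be rational with $0<w\le\frac23$, and consider

$$\begin{aligned}P:\quad\text{maximize}\quad & z=x_1+x_2\\ \text{subject to}\quad & f_1=\sqrt2(1+x_3)-x_1\ge0\\ & f_2=\sqrt3-\sqrt2\,x_3-x_2\ge x_3^{1/w}\\ & x_1,x_2,x_3\ge0,\qquad x_2x_3=0.\end{aligned}$$

Let $Q$ be the convex program obtained by dropping $x_2x_3=0$. Since $\sqrt2+\sqrt3-z=f_1+f_2$, both problems have the unique optimal solution $\bar x=(\sqrt2,\sqrt3,0)$. By Theorem 7, $\rho=1$ for both.

The only rational subspaces through $\bar x$ are $\mathbb R^3$ and the plane $x_3=0$. Both are admissible for $Q$, but only the plane is admissible for $P$.

On the plane, $1,f_1,f_2$ is a frame with weights $0,1,1$. No nonzero rational affine function on the plane vanishes at $\bar x$, so $W(U)=\dim U-1$ for $U\ne0$. Hence $\sigma_A=\frac23$.

On $\mathbb R^3$, the functions $1,f_1,f_2,x_3$ form a frame with weights $0,1,1,w$. The only rational affine functions vanishing at $\bar x$ are the multiples of $x_3$. A rational space containing both $f_1$ and $f_2$ is the whole space. It follows that:

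| $\dim U$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $W(U)$ | $\le w$ | $\le1$ | $\le1+w$ | $2+w$ |

The largest ratio is $(2+w)/4\le\frac23$. Theorem 5 gives

$$j^*(\varepsilon)=\varepsilon^{-2/3+o(1)}\ \text{ for } P,\qquad j^*(\varepsilon)=\varepsilon^{-(2+w)/4+o(1)}\ \text{ for } Q.$$

Thus every rational number in $(\frac12,\frac23]$ occurs as $\sigma$ with three variables and an integer objective. For $w<\frac23$ and small $\varepsilon$, the solutions of $Q$ with least denominator leave the face $x_3=0$ that contains the optimum. The complementarity condition forbids this. It changes the exponent although it changes neither the optimal solution nor the optimal value.

## 8. Discussion

Let $\xi\in(0,1)$ be an algebraic irrational, and maximize $-|x-\xi|$ over $[0,1]$. Theorem 5(a) gives $j^*(\varepsilon)=\varepsilon^{-1/2+o(1)}$, which contains Roth's theorem [14]. Diophantine input of at least that strength is therefore unavoidable. The exponents are computable by Theorem 6, but our proof gives no bound on how small $\varepsilon$ must be. Such a bound would make Roth's theorem effective.

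The hypothesis on the coefficients cannot simply be dropped. If $\xi$ is a Liouville number in the same example, then $\log j^*(\varepsilon)/\log(1/\varepsilon)$ has lower limit $0$ and upper limit at least $\frac12$. No exponent exists in that case.

Finally, the results concern the accuracy of a mesh, and they do not bound the number of cuts needed to find its best point. They do show how much can be gained by selecting $\Delta$. To reach accuracy $\varepsilon$, a typical mesh must have size about $\varepsilon^{\rho}$, while a best one has size $\varepsilon^{\sigma+o(1)}$. The function $\alpha$ measures how many suitable meshes lie between these two sizes.
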